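# Attribute Inference Determines How Much Must Be Public

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature differential privacy declares part of each record public and limits attribute inference on the rest. We study the reverse question: given an arbitrary training algorithm, how much must be declared public for everything else to be differentially private?

We show that, after sub-sampling, the answer is the amount that an attacker can identify. Suppose that an attacker who sees the model, and has $t$ candidates for each training record, can identify at most $k$ records with 99% confidence, in expectation. Run the algorithm, unchanged, on a sub-sample of a polynomially larger dataset. We attach to its output a list of about $1.01k$ training records in expectation. The model and the list together are $(\epsilon,\delta)$-differentially private for every unlisted record. The overhead is polylogarithmic in $1/\delta$. The theorem assumes no stability of the algorithm, and it extends to records that are disclosed only up to a chosen resolution.

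We also prove a converse. As the number of candidates grows, the number of identifiable attributes and the least number of disclosed attributes converge to the same limit. Our construction is information-theoretic.

## 1. Introduction

Differential privacy (DP) is often adopted in order to stop one specific attack. Mahloujifar, Guo, Suh and Chaudhuri [1] consider a generative model of cars that must not reproduce license plates. Their notion of *feature DP* treats a feature $\Psi(x)$ of each record as public and protects the remainder. They prove that it bounds the success of attribute inference [1, Theorem 4], and they name the choice of what to treat as public as a remaining challenge.

Consider the same example from the other side. A model is trained with no privacy mechanism, and the best possible attack recovers one plate in a hundred. The model has no useful DP guarantee. Does it offer any guarantee for the other ninety-nine plates? One would like to give up on the exposed plates, declare them public, and claim DP for the rest.

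There are two reasons to doubt that this can work. Publishing some records can expose others, whose publication exposes more. Also, the list of exposed records depends on everyone's data, so the list is itself a leak.

We prove that both difficulties can be overcome at almost no cost in the length of the list. Every sub-sampled algorithm is differentially private outside a set of disclosed attributes, and attribute inference determines how large that set has to be.

**Our contributions:**

1. We give a procedure that annotates the output of any sub-sampled algorithm with a set of disclosed attributes, so that all other attributes have $(\epsilon,\delta)$-DP. The model is not modified. The expected size of the set is at most $1+\eta$ times the number of attributes identifiable with confidence $1-\eta$, plus a small additive term (Theorem 1).
2. We show that no mechanism with the same output distribution can disclose less, up to a polynomial change in the number of candidates (Theorem 2). In the limit, the two quantities are equal (Corollary 1).
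3. We obtain a converse to the attribute inference bound of [1] at every success rate. If attribute inference succeeds with probability at most $s$, then disclosing about an $s$ fraction of the training set gives feature DP for the rest (Corollary 2).
4. We turn a DP impossibility result into an attack on many records. For a natural class of VC dimension $d$, every accurate learner lets $\Omega(d)$ training records be identified with 99% confidence (Corollary 3).

## 2. Related Work

- **Reconstruction and attribute inference:** DP and feature DP bound the success of an informed attacker [1, 2, 3]. Balle et al. [2] also derive DP from robustness against all two-point priors of a certain form. If an attack succeeds on a constant fraction of the records, such a conclusion can hold only with constant $\delta$. Our candidate sets follow the priors of [3] and the supersamples of [4].

- **Equivalences with DP:** Bun et al. [5] show that replicability and perfect generalization are equivalent to DP for statistical tasks. Blanc, Pires and Pitassi [6] show this for every privacy measure that obeys four axioms, including strong composition. These results have polynomial overhead, as ours does. They start from an algorithm that already satisfies a stability or privacy condition. Ours applies to every algorithm, including those that solve tasks that are impossible under DP.

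- **Credit attribution:** Livni et al. [7] introduce mechanisms that list the records they depend on and satisfy a DP-type condition for the others. Our Definition 2 adapts their idea to replacement and to features. They construct such learners for VC classes, and Cohen and Zhang [8] study barriers for autoregressive models. To our knowledge, the number of listed records has not previously been characterized by an attack.

- **Tracing and the onion effect:** Voitovych et al. [9] bound the number of traceable records in convex optimization and in PAC learning. Carlini et al. [10] observe experimentally that removing the most exposed records exposes others.

- **Techniques:** Splitting a distribution into pieces that are fixed on a few coordinates and spread on the rest is a known idea in cryptography [11], communication complexity [12] and combinatorics [13]. Lemma 1(d) uses the standard maximality argument from that literature. The usual decompositions are greedy and can change completely when one record changes. Our main technical contribution is a stable one. We also borrow from smooth sensitivity [14], propose-test-release [15] and the Blahut–Arimoto iteration [16].

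## 3. Preliminaries

**Notations:** Records lie in a set $\mathcal X$. Throughout, $M:\mathcal X^n\to\mathcal O$ is an arbitrary randomized algorithm with countable output space. We write $x\approx_\Delta y$ when $e^{-\Delta}y\le x\le e^{\Delta}y$. The entropy $H$ is in nats.

Fix features $\Psi_0,\Psi_1,\dots,\Psi_h$ of increasing resolution. Each is a function of the next, and $\Psi_h(x)=x$. The feature $\Psi_0$ is public from the start. For example, $\Psi_0$ may be the make of a car, $\Psi_1$ its make and plate, and $\Psi_2$ the photograph. The setting of [1] is $h=1$, and standard DP is $h=1$ with $\Psi_0$ constant. Put $m=nh$.

**Datasets:** The *$T$-ary forest* consists of $n$ complete $T$-ary trees of depth $h$. Its non-root nodes are called *cells*. A *$T$-ary dataset* $S$ places a record at each leaf so that all records below a node of depth $j$ share the same value of $\Psi_j$. We call that value the node's *attribute*. For $h=1$, a dataset is an $n\times T$ table in which each row has a common public feature, and a cell is a single record. The reader can keep this case in mind.

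Two datasets are *$c$-neighbors* if they agree outside the subtree rooted at the cell $c$.

**Sub-sampling:** A *selection* $J$ is one root-to-leaf path in each tree, viewed as a set of $m$ cells. It determines a training set $S_J\in\mathcal X^n$. There are $T^m$ selections. A *partial selection* is a union of initial segments, possibly empty, of the paths of a selection. The *sub-sampled algorithm* draws $J$ uniformly and outputs $o\sim M(S_J)$.

A *random $t$-ary sub-dataset* $S|_U$ is obtained by keeping an independent uniform set of $t$ children at each non-leaf node. Here $U$ denotes these choices.

## 4. Differential Privacy with Disclosure

We compare two quantities. The first measures what an attacker can learn.

**Definition 1 (Identified attributes).** Fix a dataset $S$ and $\eta\in(0,1/2)$, and run the sub-sampled algorithm. A cell $c$ is *identified* by $o$ if $\Pr[c\in J\mid o]\ge1-\eta$. We write $\mathrm{Id}_\eta(M,S)$ for the expected number of cells of $J$ that are identified.

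This attacker is weaker than the one in [1], which makes our upper bound stronger. It knows the candidates, but it is not told the other training records, and it must be nearly certain of each guess. Since $\eta<1/2$, the identified cells form a partial selection.

The second quantity measures what must be given up to obtain DP.

**Definition 2 (DP with disclosure).** Consider a mechanism that maps a $T$-ary dataset to a pair $(o,\sigma)$, where $\sigma$ is a set of cells closed under taking ancestors. It is *$(\epsilon,\delta)$-DP with disclosure* if, for every cell $c$, all $c$-neighbors $S,S'$ and every event $\mathcal E$,
$$\Pr_S[(o,\sigma)\in\mathcal E,\ c\notin\sigma]\le e^\epsilon\Pr_{S'}[(o,\sigma)\in\mathcal E,\ c\notin\sigma]+\delta .$$

**The role of the disclosed set:** The attributes of the cells in $\sigma$ can be published with the output, since they agree in $S$ and $S'$ whenever $c\notin\sigma$. If $\sigma$ contains exactly $j$ cells on a record's path, then $\Psi_j$ acts as that record's public feature. Its finer attributes are protected, even when other records share them. If $h=1$ and $\sigma$ is always empty, we recover feature DP with replacement.

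There are two trivial ways to satisfy the definition. One can disclose the whole training set, or disclose nothing and accept $\delta=1/T$. We want few disclosures and negligible $\delta$ together.

### 4.1 Attribute inference characterizes disclosure

**Theorem 1 (Main theorem).** *Let $\epsilon,\beta\in(0,1]$, $\delta\in(0,1/2]$ and $T\ge3$, and put*
$$K=\Big\lceil \frac{100\,m\,\ln T\,\ln(2/\delta)}{\epsilon\beta}\Big\rceil .$$
*For every $M$, there is a randomized rule that maps $(S,J,o)$ to a partial selection $\sigma\subseteq J$ and has the following properties when $J$ is uniform and $o\sim M(S_J)$.*

1. *The mechanism $S\mapsto(o,\sigma)$ is $(\epsilon,\delta)$-DP with disclosure.*
2. *For every $T$-ary dataset $S$, every $\eta\in(0,1/2)$ and every positive integer $t\le T/K^{64/\eta^2}$,*
$$\mathbb E|\sigma|\le(1+\eta)\,\mathbb E_U\big[\mathrm{Id}_\eta(M,S|_U)\big]+\beta ,$$
*where $S|_U$ is a random $t$-ary sub-dataset.*

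For fixed $\eta$, the required ratio $T/t$ is polynomial in $m$, $1/\epsilon$, $1/\beta$, $\log t$ and $\log(1/\delta)$. It does not depend on the size or dimension of $\mathcal X$ or $\mathcal O$.

The converse applies to every mechanism that imitates $M$, even approximately, and to attacks of any confidence.

**Theorem 2 (Converse).** *Let $M'$ be $(\epsilon,\delta)$-DP with disclosure on $T$-ary datasets, with $T\ge2$. Suppose that on every dataset $\mathbb E|\sigma|\le k$, and that $o$ is within total variation distance $\gamma$ of the output of the sub-sampled $M$. Then for every $t$, every $t$-ary dataset and every attack $A$ mapping outputs to partial selections, the sub-sampled $M$ satisfies*
$$\mathbb E|A(o)\cap J|\le k+m\gamma+2nT^h\Big(\frac{e^\epsilon}{t}+\delta\Big).$$

Let $\mathrm{Id}_\eta(M,t)$ be the supremum of $\mathrm{Id}_\eta(M,S)$ over $t$-ary datasets. Let $\mathrm{Dis}_\epsilon(M,T)$ be the infimum of $\sup_S\mathbb E|\sigma|$ over all mechanisms on $T$-ary datasets that are $(\epsilon,T^{-h-1})$-DP with disclosure and give $o$ the distribution of the sub-sampled $M$.

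**Corollary 1.** *For every $M$, every $\epsilon\in(0,1]$ and every $\eta\in(0,1/2)$,*
$$\lim_{T\to\infty}\mathrm{Dis}_\epsilon(M,T)=\lim_{t\to\infty}\mathrm{Id}_\eta(M,t)=\inf_t\mathrm{Id}_\eta(M,t).$$

Thus one number describes both the best attack and the best privacy guarantee. It depends on neither $\epsilon$ nor $\eta$.

### 4.2 Limiting attribute inference yields feature DP

Take $h=1$ and consider the informed attacker of [1]. It knows $n-1$ training records, and it has a list of $t$ candidates with a common public feature for the remaining one. One candidate is chosen uniformly. We say that $M$ has *attack success at most $s$* if, for every position and every such instance, no attacker guesses the chosen index from the output with probability above $s$.

**Corollary 2.** *Suppose that $M$ has attack success at most $s$ with $t$ candidates, and let the parameters be as in Theorem 1.*

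*(a) The mechanism of Theorem 1 discloses at most $(1+\eta)sn+\beta$ records in expectation.*

*(b) Suppose that $\Psi_0$ takes $q$ values, and let $N=n+\lceil qn^3T/\beta\rceil$. There is a mechanism on lists of $N$ records that satisfies Definition 2 for the replacement of one record by another with the same public feature. For every distribution $D$, on input drawn from $D^N$, its output $o$ is distributed exactly as $M(D^n)$, and it discloses at most $(1+\eta)sn+2\beta$ records in expectation.*

For example, an $(\epsilon_0,\delta_0)$-feature DP algorithm has $s\le e^{\epsilon_0}/t+\delta_0$, as one sees by comparing each candidate with the simulator. A large $\delta_0$ is commonly criticized because it allows $\delta_0n$ records to be published. Corollary 2 shows that, after enough sub-sampling, this is essentially all that it allows. Outside a list of about $\delta_0n$ records, $\epsilon$ can be made small and $\delta$ negligible.

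## 5. Choosing What to Disclose

Fix an output $o$ and weight each selection by its likelihood. We aim to disclose enough of $J$ that no remaining cell has noticeable posterior probability. Changing such a cell then barely affects the probability of the outcome, provided that it also barely affects the disclosure rule.

From now on, $\sigma$ and $\tau$ denote partial selections. We set
$$\lambda=K^{-4},\qquad \rho=K^{-8},\qquad \Lambda=K^{12},\qquad \xi=e^{-K^2}.$$
For a nonnegative function $v$ on selections and sets of cells $X,R$, write
$$v(X)=\sum_{J\supseteq X}v(J),\qquad v^R(X)=\sum_{J\supseteq X,\ J\cap R=\emptyset}v(J).$$

**Challenge 1–Posterior probabilities are unstable:** Suppose that exactly two disjoint selections produce $o$, with equal likelihood. No cell is identified. Changing one cell of the first selection can rule it out, and then every cell of the second is identified. So disclosing the identified cells is not private. We instead work with the *robust mass*
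$$\widetilde v(\sigma)=\min_{R\,:\,R\cap\sigma=\emptyset}\ e^{\lambda|R|}\max\{\xi,\ v^R(\sigma)\},\tag{1}$$
which discounts any mass that a few changes could destroy.

**Challenge 2–Disclosure changes the posterior:** The attacker conditions on the fact that our rule chose $\sigma$. The rule must therefore be designed for the posterior that it induces. Suppose that selections have weights $\omega(J)$ and that we choose $\sigma\subseteq J$ with probability proportional to $\phi(\sigma)$. Given $\sigma$, the posterior on $J\supseteq\sigma$ is proportional to the function $v$ below. We require
$$F(J)=\sum_{\sigma\subseteq J}\phi(\sigma),\qquad v(J)=\frac{\omega(J)}{F(J)},\qquad \phi(\sigma)=\Lambda^{|\sigma|}\sqrt{\widetilde v(\sigma)}.\tag{2}$$
The factor $\Lambda^{|\sigma|}$ encourages disclosing any cell that remains likely. The square root makes (2) a contraction. The effect of a changed cell halves at each step of its propagation, so the total effect stays small.

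**Challenge 3–Making $\delta$ negligible:** The rule (2) leaves a likely cell undisclosed with polynomially small probability. We test for this event and disclose all of $J$ when the test fails. For $\sigma\subseteq J$, define
$$b(J,\sigma)=\max_{\sigma\subseteq\tau\subseteq J}\frac{\widetilde v(\tau)}{\rho^{|\tau\setminus\sigma|}\,\widetilde v(\sigma)}\ \ge 1,\qquad v_\sigma(J)=v(J)\,b(J,\sigma)^{-K},$$
and put $v_\sigma(J)=0$ if $\sigma\not\subseteq J$. Finally, let
$$a(\sigma)=\min\Big\{1,\ \frac{2\,\widetilde{v_\sigma}(\sigma)}{\widetilde v(\sigma)}\Big\}^{K}.$$
The factor $b^{-K}$ suppresses selections that contain an overly likely extension of $\sigma$. The factor $a$ checks that enough mass survives.

> **Algorithm 1: Disclosure rule**
>
> **Require:** dataset $S$, selection $J$, output $o\sim M(S_J)$.
>
> 1. Let $\ell=\lfloor\log_2\Pr[M(S_J)=o]\rfloor$ be the *level*.
> 2. For every selection $I$, let $\omega(I)=2^{-\ell}\Pr[M(S_I)=o]$ if this number lies in $[1,2)$, and $\omega(I)=0$ otherwise.
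> 3. Solve (2). Draw a *proposal* $\sigma\subseteq J$ with probability $\phi(\sigma)/F(J)$.
> 4. With probability $(1-1/K)\,b(J,\sigma)^{-K}a(\sigma)$, accept and **return** $\sigma$. Otherwise, reject and **return** $J$.

**Privacy analysis:** The tests ensure that, except with negligible probability, no undisclosed cell carries much of the accepted mass.

**Proposition 1.** *The sub-sampled $M$, annotated by Algorithm 1, is $(\epsilon,\delta)$-DP with disclosure.*

**Utility analysis:** The second consequence of (2) is that the proposal is predictable.

**Proposition 2.** *Condition on any $(o,\ell)$ of positive probability. Algorithm 1 rejects with probability at most $4/K$, and its proposal satisfies*
$$H(\sigma)\le30\,\mathbb E|\sigma|\,\ln K+1/K .$$

Naming an arbitrary cell costs $\ln T$ nats, whereas a proposed cell costs only $O(\ln K)$. A random sub-dataset removes nearly all the wrong guesses. This lets an attacker identify almost as many cells as the algorithm proposes, which is the second part of Theorem 1.

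**Case Study: Thresholds.** Let $\mathcal H_d$ consist of the functions $(j,z)\mapsto\mathbf 1[z\ge\theta_j]$ on $[d]\times\mathbb N$. It has VC dimension $d$. The proof that thresholds are not privately learnable [17] is a Ramsey argument. Theorem 1 converts its conclusion into an attack. Here $h=1$ and $\Psi_0$ is constant.

**Corollary 3.** *Suppose that $M$ has expected error at most $10^{-3}$ on every distribution realizable by $\mathcal H_d$. Then for every $t$ there is a realizable $t$-ary dataset $S$ with $\mathrm{Id}_{0.01}(M,S)>10^{-3}d$.*

This holds for improper learners and for every sample size $n$. It complements the $O(d\log^2n)$ upper bound for VC classes in the related tracing model of [9].

## 6. Discussion and Conclusion

We have shown that the amount a sub-sampled algorithm must disclose to be differentially private is the amount that an attacker can identify. This gives a privacy guarantee for algorithms that memorize part of their data.

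The result has several limitations. It matches the *number* of disclosed and identified attributes, and Challenge 1 shows why the sets themselves need not coincide. Algorithm 1 enumerates all selections and the attacker is computationally unbounded, so the failure of a particular empirical attack certifies nothing. Our exponents are large and unoptimized, and we do not know whether $T/t$ can be polylogarithmic in $n$.

Finally, we sub-sample among records that share a public feature. Some such repetition is needed, in line with [1, Proposition 3]. If the protected attribute is one bit, printing the first record has attack success at most $2/t$. Yet it cannot be imitated privately when no other record has the same public feature.

## Appendix: Proofs

The definition of $K$ gives
$$K\ge100m\ln T\ge100,\qquad K\ge100/\epsilon,\qquad K\ge100m/\beta,\qquad 2^{1-K}\le\delta,\qquad 2^{-K}\le\rho .$$

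**Lemma 1 (Robust mass).** *Let $v,v'$ be nonnegative functions on selections.*

*(a) We have $\xi\le\widetilde v(\sigma)\le\max\{\xi,v(\sigma)\}$, and $\widetilde v(\sigma)$ is nondecreasing in $v$.*

*(b) If $v\approx_\Delta v'$ on all selections, then $\widetilde v\approx_\Delta\widetilde{v'}$. If $v\approx_\Delta v'$ on the selections avoiding $c$, then $\widetilde v(\sigma)\approx_{\Delta+\lambda}\widetilde{v'}(\sigma)$ whenever $c\notin\sigma$.*

*(c) If $v(\emptyset)\le1/\xi$ and $v(\sigma\cup\{y\})\le8\rho\,v(\sigma)$ for every cell $y\notin\sigma$, then $\widetilde v(\sigma)\ge v(\sigma)$.*

*(d) If $v(\emptyset)\le1/\xi$, then every $\sigma$ has an extension $\tau\supseteq\sigma$ with $\widetilde v(\tau)\ge v(\tau)\ge\rho^{|\tau\setminus\sigma|}v(\sigma)$.*

*Proof.* Part (a) and the first claim of (b) are immediate from (1). For the second claim, let $R$ attain $\widetilde{v'}(\sigma)$. The set $R\cup\{c\}$ is disjoint from $\sigma$, and $v^{R\cup\{c\}}(\sigma)\le e^\Delta v'^R(\sigma)$. Hence $\widetilde v(\sigma)\le e^{\Delta+\lambda}\widetilde{v'}(\sigma)$. The reverse inequality is symmetric.

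For (c), consider each $R$ in (1). If $|R|\ge2K^6$, then $e^{\lambda|R|}\xi\ge1/\xi\ge v(\sigma)$. Otherwise $8\rho|R|\le1/2$, and a union bound gives
$$v^R(\sigma)\ge(1-8\rho|R|)\,v(\sigma)\ge e^{-16\rho|R|}v(\sigma)\ge e^{-\lambda|R|}v(\sigma).$$

For (d), choose $\tau\supseteq\sigma$ maximizing $v(\tau)\rho^{-|\tau|}$. This gives the second inequality. Let $y\notin\tau$ satisfy $v(\tau\cup\{y\})>0$, and let $y'$ be the first cell outside $\tau$ on the path to $y$. Then $\tau\cup\{y'\}$ is a partial selection, so maximality gives
$$v(\tau\cup\{y\})\le v(\tau\cup\{y'\})\le\rho\,v(\tau).$$
Now apply (c). ∎

The probability that $\sigma\subseteq J$ is proposed and accepted is
$$\alpha(J,\sigma)=\Big(1-\frac1K\Big)\frac{\phi(\sigma)}{F(J)}\,b(J,\sigma)^{-K}a(\sigma).$$

**Lemma 2 (Fixed point).** *Let $\omega$ take values in $\{0\}\cup[1,2)$.*

*(a) The system (2) has a unique positive solution $\phi$.*

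*(b) We have $v(\emptyset)\le1/\xi$. If $v(\sigma)>0$, then $v(\sigma)\ge2^K\xi$, and hence $\widetilde v(\sigma)\le v(\sigma)$.*

*(c) Let $\omega'$ be another such function that agrees with $\omega$ on the selections avoiding $c$. Then $\alpha(J,\sigma)\approx_{5/K^2}\alpha'(J,\sigma)$ whenever $\sigma\subseteq J$ and $c\notin J$.*

*Proof.* (a) Read (2) as a map that sends $\phi$ to $F$, then to $v$, then to a new $\phi$. By Lemma 1(b), inputs related by $\approx_\Delta$ give outputs related by $\approx_{\Delta/2}$. The map is therefore a contraction in the supremum norm of $\ln\phi$, and Banach's theorem applies.

(b) Since $F\ge\phi(\emptyset)\ge\sqrt\xi$, we have $v(\emptyset)\le2T^m/\sqrt\xi\le1/\xi$. Thus $\widetilde v\le1/\xi$, and
$$F\le(1+\Lambda)^m/\sqrt\xi\le e^{13m\ln K+K^2/2}\le e^{3K^2/4}.$$
Every nonzero $v(J)$ is then at least $e^{-3K^2/4}\ge2^K\xi$.

(c) Let $\Delta=\max_{\sigma\not\ni c}|\ln\phi(\sigma)-\ln\phi'(\sigma)|$. On selections avoiding $c$ we have $F\approx_\Delta F'$ and $v\approx_\Delta v'$. Lemma 1(b) and (2) give $\Delta\le(\Delta+\lambda)/2$, so $\Delta\le\lambda$.

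Applying Lemma 1(b) and the definitions in turn, we obtain the following bounds on the change in logarithm, for arguments avoiding $c$.

| $\phi,\ F,\ v$ | $\widetilde v$ | $b^{-K}$ | $v_\sigma(J)$ | $\widetilde{v_\sigma}(\sigma)$ | $a$ |
|---|---|---|---|---|---|
| $\lambda$ | $2\lambda$ | $4K\lambda$ | $(4K+1)\lambda$ | $(4K+2)\lambda$ | $K(4K+4)\lambda$ |

So $\ln\alpha$ changes by at most $(4K^2+8K+2)\lambda\le5/K^2$. ∎

**Lemma 3 (No likely cell survives the test).** *For every $\sigma$ and every cell $y\notin\sigma$,*
$$v_\sigma(\sigma\cup\{y\})\le2\rho\,\widetilde v(\sigma)+2^{-K}v(\sigma).$$

*Proof.* Assume that the left side is positive. Replacing $y$ by the first cell outside $\sigma$ on the path to $y$ can only increase it. So we may assume that $\sigma\cup\{y\}$ is a partial selection.

Selections with $b(J,\sigma)>2$ contribute at most $2^{-K}v(\sigma)$. Let $u$ be the restriction of $v$ to the selections $J\supseteq\sigma$ with $b(J,\sigma)\le2$. It suffices to show that $u(\sigma\cup\{y\})\le2\rho\,\widetilde v(\sigma)$.

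Suppose not. Lemma 1(d), applied to $u$, gives $\tau\supseteq\sigma\cup\{y\}$ with
$$\widetilde v(\tau)\ge\widetilde u(\tau)\ge u(\tau)>2\rho^{|\tau\setminus\sigma|}\,\widetilde v(\sigma).$$
Then every $J\supseteq\tau$ has $b(J,\sigma)>2$. This forces $u(\tau)=0$, a contradiction. ∎

**Proof of Proposition 1.** Fix $c$-neighbors $S,S'$ and a pair $(o,\ell)$. The weights $\omega,\omega'$ of Step 2 agree on selections avoiding $c$. Primes refer to $S'$. Each probability under $S$ below is $T^{-m}2^\ell$ times the corresponding weight, and the factor is the same under $S'$.

*Accepted proposals.* The weight of proposing $\sigma$ is $w(\sigma)=\phi(\sigma)v(\sigma)$. The weight of proposing and accepting it is
$$W(\sigma)=\sum_{J\supseteq\sigma}\omega(J)\alpha(J,\sigma)=(1-1/K)\,\phi(\sigma)\,a(\sigma)\,v_\sigma(\sigma).$$
Let $c\notin\sigma$, and let $W_c(\sigma)=(1-1/K)\phi(\sigma)a(\sigma)v_\sigma(\sigma\cup\{c\})$ be the part of this sum with $c\in J$. We claim that
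$$W_c(\sigma)\le8\rho\,W(\sigma)+2^{-K}w(\sigma).\tag{3}$$
We may assume $v(\sigma)>0$. There are three cases.

- If $v_\sigma(\sigma)\ge\widetilde v(\sigma)/4$, then (3) follows from Lemma 3.
- If $v_\sigma(\sigma)\le\xi$, then $v_\sigma(\sigma)\le2^{-K}v(\sigma)$ by Lemma 2(b). So $W_c\le W\le2^{-K}w$.
- If $\xi<v_\sigma(\sigma)<\widetilde v(\sigma)/4$, then $\widetilde{v_\sigma}(\sigma)\le v_\sigma(\sigma)$, so $a(\sigma)\le2^{-K}$. Again $W_c\le W\le2^{-K}w$.

By Lemma 2(c), $W(\sigma)-W_c(\sigma)\le e^{5/K^2}W'(\sigma)$. Together with (3), this gives
$$W(\sigma)\le\frac{e^{5/K^2}W'(\sigma)+2^{-K}w(\sigma)}{1-8\rho}\le e^\epsilon W'(\sigma)+\delta\,w(\sigma).\tag{4}$$

*Rejections.* Let $c\notin J$. The rejection probability $r(J)=1-\sum_{\sigma\subseteq J}\alpha(J,\sigma)$ is at least $1/K$, and so is $r'(J)$. By Lemma 2(c),
$$r(J)\le r'(J)+5/K^2\le(1+5/K)\,r'(J).$$
Hence the weight of rejecting and returning $J$ satisfies
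$$\omega(J)r(J)\le e^\epsilon\omega'(J)r'(J).\tag{5}$$

Multiply (4) and (5) by $T^{-m}2^\ell$. Sum over all levels and over all outcomes in $\mathcal E$ whose disclosed set avoids $c$. The quantities $T^{-m}2^\ell w(\sigma)$ sum to one over all $(o,\ell,\sigma)$, so the additive terms total at most $\delta$. ∎

**Proof of Proposition 2.** Let $Z=\sum_J\omega(J)$. Given $(o,\ell)$, the selection and the proposal have joint law $v(J)\phi(\sigma)/Z$ on pairs $\sigma\subseteq J$.

*Rejection.* If $b(J,\sigma)>1$, then some $\tau$ with $\sigma\subsetneq\tau\subseteq J$ satisfies
$$\phi(\tau)>(\Lambda\sqrt\rho)^{|\tau\setminus\sigma|}\phi(\sigma)=K^{8|\tau\setminus\sigma|}\phi(\sigma).$$
Therefore, for every $J$,
$$\sum_{\sigma\subseteq J:\ b(J,\sigma)>1}\phi(\sigma)\le\sum_{\tau\subseteq J}\phi(\tau)\big((1+K^{-8})^m-1\big)\le F(J)/K .$$
So $\Pr[b>1]\le1/K$.

We also have $v_\sigma(\sigma)/v(\sigma)\ge\Pr[b=1\mid\sigma]$. By Markov's inequality, $v_\sigma(\sigma)\ge v(\sigma)/2$ except with probability $2/K$. For such $\sigma$, Lemmas 3 and 2(b) give
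$$v_\sigma(\sigma\cup\{y\})\le3\rho\,v(\sigma)\le6\rho\,v_\sigma(\sigma)\qquad\text{for all }y\notin\sigma .$$
By Lemma 1(c), $\widetilde{v_\sigma}(\sigma)\ge v_\sigma(\sigma)\ge\widetilde v(\sigma)/2$, so $a(\sigma)=1$. Including the factor $1-1/K$ in Step 4, the rejection probability is at most $4/K$.

*Entropy.* Put $k=\mathbb E|\sigma|$. Every $\sigma$ of positive probability has $v(\sigma)\ge\widetilde v(\sigma)=\phi(\sigma)^2\Lambda^{-2|\sigma|}$. Thus $\Pr[\sigma]\ge\phi(\sigma)^3\Lambda^{-2|\sigma|}/Z$. Since $H(\sigma\mid J)=\mathbb E\ln F(J)-\mathbb E\ln\phi(\sigma)$, we obtain
$$H(\sigma)\le\ln Z-3\,\mathbb E\ln F(J)+3H(\sigma\mid J)+2k\ln\Lambda.\tag{6}$$

Lemma 1(d), applied to the empty set, gives $\tau$ with $\widetilde v(\tau)\ge v(\tau)\ge\rho^{|\tau|}v(\emptyset)$. Because $\Lambda\rho^{3/2}=1$,
$$Z\ge\phi(\tau)v(\tau)\ge\Lambda^{|\tau|}v(\tau)^{3/2}\ge v(\emptyset)^{3/2}.$$
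By Jensen's inequality,
$$\mathbb E\ln F(J)\ge-\ln\mathbb E[1/F(J)]=\ln\big(Z/v(\emptyset)\big)\ge\tfrac13\ln Z .$$
So the first two terms of (6) have a nonpositive sum.

Finally, Gibbs' inequality with the weights $K^{-2|\sigma|}$ on subsets of $J$ gives $H(\sigma\mid J)\le2k\ln K+m/K^2$. Substituting into (6) yields
$$H(\sigma)\le30k\ln K+3m/K^2\le30k\ln K+1/K.\qquad∎$$

**Proof of Theorem 1.** Part 1 is Proposition 1. For part 2, fix $S$ and let $\sigma$ denote the proposal. We construct an attack on the random sub-dataset.

*Step 1: removing the level.* The attacker does not see $\ell$. For each $o$, let $\ell_o$ be its largest possible level, and call a level *high* if it exceeds $\ell_o-K$. Given $o$, the level fails to be high with probability at most $2T^m2^{-K}\le1/K$.

Put $k=\mathbb E\big[|\sigma|\,\mathbf 1\{\ell\text{ is high}\}\big]$. By Proposition 2, the set returned by Algorithm 1 has expected size at most $k+5m/K$.

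Define $\pi_o(\emptyset)=1$ and, for $\tau\ne\emptyset$,
$$\pi_o(\tau)=K^{-2}\sum_{\ell}\Pr[\sigma=\tau\mid o,\ell],$$
where the sum runs over the high levels of positive probability. There are at most $K$ such levels, so $\sum_\tau\pi_o(\tau)\le1+1/K$. For each of them,
$$-\ln\pi_o(\tau)\le-\ln\Pr[\sigma=\tau\mid o,\ell]+2|\tau|\ln K.\tag{7}$$

*Step 2: the attack.* Draw $U$ first, and then draw $J$ uniformly from the $t$-ary forest that it keeps. The pair $(U,J)$ is uniform over compatible pairs, so $J$ is uniform in the full forest. Generate $(o,\ell,\sigma)$ from $(S,J)$ as before. Given $J$, these are independent of $U$.

Write $\tau\subseteq U$ if all cells of $\tau$ are kept. Given $J$, the choices at different nodes are independent. A cell outside $J$ is chosen by its parent with probability $t/T$ or $(t-1)/(T-1)$. The cells of $\tau$ have distinct parents, so
$$\Pr[\tau\subseteq U\mid J,o]\le(t/T)^{|\tau\setminus J|}.\tag{8}$$

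Let $\Gamma=K^{64/\eta}$, so that $T/t\ge\Gamma^{1/\eta}$. The attack outputs a partial selection $\hat\tau\subseteq U$ that maximizes $\pi_o(\tau)\Gamma^{|\tau|}$. This is a function of $(U,o)$. Let $Y$ be the logarithm of the maximum.

*Step 3: a lower bound on $Y$.* Both $\emptyset$ and $\sigma$ are feasible. Use $\sigma$ when the level is high and $\emptyset$ otherwise. By (7) and Proposition 2,
$$\mathbb EY\ge k(\ln\Gamma-32\ln K)-1/K=(1-\eta/2)\,k\ln\Gamma-1/K.\tag{9}$$

*Step 4: an upper bound on $Y$.* Let
$$X=\sum_{\tau\subseteq U}\pi_o(\tau)(T/t)^{|\tau\setminus J|}.$$
By (8), $\mathbb EX\le1+1/K$, and so $\mathbb E\ln X\le1/K$. Keeping only the term $\hat\tau$ in $X$ gives
$$Y\le\ln X+\big(|\hat\tau|-|\hat\tau\setminus J|/\eta\big)\ln\Gamma .$$

Let $p_c=\Pr[c\in J\mid U,o]$. This is the posterior in Definition 1 for the dataset $S|_U$. The quantity $1-(1-p_c)/\eta$ is at most $p_c$, and it is negative when $p_c<1-\eta$. Hence
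$$\mathbb E\big[|\hat\tau|-|\hat\tau\setminus J|/\eta\ \big|\ U,o\big]=\sum_{c\in\hat\tau}\Big(1-\frac{1-p_c}{\eta}\Big)\le\sum_{c:\ p_c\ge1-\eta}p_c .$$
The right side has expectation $\mathbb E_U\mathrm{Id}_\eta(M,S|_U)$. Therefore
$$\mathbb EY\le1/K+\ln\Gamma\cdot\mathbb E_U\mathrm{Id}_\eta(M,S|_U).\tag{10}$$

Combining (9) and (10), and using $(1-\eta/2)^{-1}\le1+\eta$, we get
$$k\le(1+\eta)\,\mathbb E_U\mathrm{Id}_\eta(M,S|_U)+2/K .$$
The total additive term is at most $(5m+2)/K\le\beta$. ∎

**Proof of Theorem 2.** Let $S$ be the $t$-ary dataset. Give each cell $c$ of the $T$-ary forest an independent uniform label $\iota(c)\in[t]$. Define a map $\Phi$ into the $t$-ary forest that sends each root to the corresponding root, and each cell $c$ to the $\iota(c)$-th child of the image of its parent. Then $S^\iota=S\circ\Phi$ is a $T$-ary dataset. If $J$ is a uniform $T$-ary selection, then $\Phi(J)$ is a uniform $t$-ary selection.

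Let $V=|\{c:\Phi(c)\in A(o)\}|$. The quantity that we must bound is at most $\mathbb E\min\{V,m\}$ when $o$ comes from the sub-sampled $M$ on $S^\iota$. Drawing $(o,\sigma)$ from $M'(S^\iota)$ instead changes this expectation by at most $m\gamma$. Under $M'$,
$$\mathbb EV\le k+\sum_c\Pr[\Phi(c)\in A(o),\ c\notin\sigma].$$

Fix $c$, and obtain $\iota'$ by resampling only $\iota(c)$. Then $S^\iota$ and $S^{\iota'}$ are $c$-neighbors. Let $o'$ be the output of $M'(S^{\iota'})$. By Definition 2, the summand for $c$ is at most $e^\epsilon\Pr[\Phi(c)\in A(o')]+\delta$.

Given $(\iota',o')$, the cell $\Phi(c)$ is uniform among $t$ siblings, and $A(o')$ contains at most one of them. So the summand is at most $e^\epsilon/t+\delta$. There are at most $2nT^h$ cells. ∎

**Proof of Corollary 1.** Fix $t$, $\beta$ and $\eta'\le\eta$. With $\delta=T^{-h-1}$ we have $K=O(\ln^2T)$, so Theorem 1 applies for all large $T$. Since $\mathrm{Id}_{\eta'}\le\mathrm{Id}_\eta$, letting $\beta,\eta'\to0$ gives
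$$\limsup_T\mathrm{Dis}_\epsilon(M,T)\le\inf_t\mathrm{Id}_\eta(M,t).$$
Theorem 2, applied to the attack that outputs the identified cells, gives for every $T\ge2$
$$\limsup_t\mathrm{Id}_\eta(M,t)\le\mathrm{Dis}_\epsilon(M,T)+2n/T .$$
Take the limit inferior in $T$ and combine the two inequalities. ∎

**Proof of Corollary 2.** (a) Fix a table and a row, and condition on the choices in the other rows. Guessing the identified cell of that row, if there is one, is an attack of the kind considered. It succeeds with probability at most $s$. Summing over rows gives $\mathrm{Id}_\eta\le sn$, and Theorem 1 applies.

(b) Let $u_1,\dots,u_n$ be the public features of the first $n$ records. Suppose that each $u_i$ occurs at least $nT$ times among the other $N-n$ records. Then fill row $i$ with the first $T$ unused such records of feature $u_i$, and apply Theorem 1. Otherwise, run $M$ on the first $n$ records and disclose them.

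The case and the layout depend only on public features, so privacy follows from Theorem 1. Conditioned on all public features, the inputs of $M$ are independent with laws $D\mid\Psi_0=u_i$ in both cases. Hence $o$ has the law of $M(D^n)$.

Among record $i$ and the last $N-n$ records, at most $qnT$ have a feature that occurs at most $nT$ times. By exchangeability, $u_i$ is too rare with probability at most $qnT/(N-n)$. The second case therefore adds at most $qn^3T/(N-n)\le\beta$ expected disclosures. ∎

**Proof of Corollary 3.** We use the following result of [17]. For every sufficiently large $N$ there is a $Q$ such that no $\big(0.1,\,1/(1000N^2\log N)\big)$-DP algorithm with $N$ examples learns thresholds on $[Q]$ to error $1/16$ with probability $15/16$, even improperly.

By Markov's inequality, every such algorithm has expected error above $1/256$ on some realizable distribution. These algorithms form a compact convex set. By the minimax theorem, there is a prior on realizable distributions under which all of them have expected error above $1/256$.

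Suppose that the corollary fails for some $t$. Apply Theorem 1 with $\eta=0.01$, $\epsilon=\beta=10^{-4}$, $N=nT$ and $\delta=N^{-3}$, for $T$ large. On realizable tables, $\mathbb E|\sigma|\le1.11\cdot10^{-3}d$.

We build a learner for thresholds on $[Q]$, with one input example per cell.

1. Choose a uniform block $j\in[d]$. Draw a distribution from the prior for each other block.
2. Give each cell an independent uniform block. Fill the cell with its input example if that block is $j$, and with a fresh example from the block's distribution otherwise.
3. Run the mechanism of Theorem 1. Abort if a cell of block $j$ is disclosed. Also abort independently with probability $10^{-3}$.
4. If there is no abort, output the classifier restricted to block $j$.

Changing an input example changes at most one cell, and that cell has block $j$. By Definition 2, events that exclude aborting satisfy the $(\epsilon,\delta)$ inequality. The abort probability therefore changes by at most $\epsilon+\delta$. It is always at least $10^{-3}$, so it satisfies the $(0.1,\delta)$ inequality. Thus the learner, with aborts replaced by a constant classifier, is $(0.1,2\delta)$-DP.

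When the input distribution is drawn from the prior, $j$ is independent of the table and of $(o,\sigma)$. The expected error is then at most
$$10^{-3}+1.11\cdot10^{-3}+10^{-3}<1/256,$$
where the terms account for the error of $M$ and the two kinds of abort. This contradicts the choice of the prior. ∎
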